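# The Exact Privacy-Distortion Tradeoff of Summary Statistic Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data holder wants to release a distribution close to the true one, while an attacker tries to guess one of its summary statistics within a tolerance $\epsilon$. Lin, Wang, Sekar and Fanti proved a lower bound on the resulting privacy-distortion tradeoff, and matched it within factors of 2 or 3 for certain uniform priors. We determine the tradeoff exactly, for every prior and secret, by a variational formula in which their bound is the value of one constant test function. We then evaluate the formula. For the mean of a location family, we give the optimal distortion within an additive $\epsilon$ under every prior, and the exact tradeoff in closed form under every monotone prior density. For smooth families with any number of correlated parameters and secrets, we find the sharp small-distortion law. It shows that the earlier bound can be loose by an arbitrarily large factor.

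## I. Introduction

Shared data can reveal aggregate quantities that its owner considers confidential, such as mean traffic or a high quantile of network load. Lin, Wang, Sekar and Fanti [1] introduced *summary statistic privacy* to measure this risk.

In their model (details in §III), a parameter $\Theta$ is drawn from a prior, and the secret is $g(\Theta)$. The data holder releases a distribution within distance $\Delta$ of the true one. Privacy is measured by the largest probability $\Pi$ of guessing the secret within $\epsilon$. The main theorem of [1] says that $\Pi\le T$ forces $\Delta>(\lceil 1/T\rceil-1)\,2\gamma\epsilon$. Equivalently,
$$
\Pi\ \ge\ \Big\lceil \frac{\Delta}{2\gamma\epsilon}\Big\rceil^{-1},
\qquad
\gamma=\inf_{\theta_1,\theta_2}\frac{d(\theta_1,\theta_2)}{2\,|g(\theta_1)-g(\theta_2)|},
\tag{1}
$$
where $d$ is the Wasserstein-1 distance and the infimum is over the support of the prior.

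This bound leaves two gaps. It uses the prior only through its support, so it cannot describe an attacker who is already well informed. And even for uniform priors, the mechanisms of [1] are only shown to approach it within constant factors. We close both gaps.

### A. Contributions

- **Exact tradeoff (§IV-A):** We replace (1) by an equality that holds for every prior, secret, distortion and tolerance (Theorem 1).
- **Sharp constants (§IV-B):** For smooth families and small distortion, the optimum is the prior average of a local version of (1) (Theorem 2). The result allows correlated parameters and several secrets. The matching mechanism uses only the support of the prior.
- **Explicit non-asymptotic solutions (§VI):** For one-parameter problems with an arbitrary prior, a packing quantity determines the optimal privacy within a factor 2. For the mean, it determines the optimal distortion within an additive $\epsilon$, which is sharp (Theorem 3). For the mean under any monotone prior density, we find the optimum exactly (Theorem 4). This includes the uniform prior, for which [1] left a factor 2.

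## II. Related Work

We discuss two families of privacy definitions, and then the techniques we borrow.

### A. Indistinguishability-Based Approaches

**Differential privacy** [2] protects individual records. **Attribute privacy** [3] carries its likelihood-ratio requirement over to global properties of a dataset. These are different objectives from a guessing probability, and we refer to [1] for a comparison.

### B. Information-Theoretic Approaches

**Summary statistic privacy** [1] is the closest work. Wang et al. [4] extend its metric and tradeoff analysis to several secrets. **Statistic maximal leakage** [5] is a prior-independent variant for exact guessing. We know of no earlier exact solution of the problem in [1].

**Hard constraints.** Liao et al. [6] minimize maximal $\alpha$-leakage under a hard distortion constraint. Khouzani and Malacaria [7] find optimal channels when each output may conflate a bounded number of inputs. Their idea of making the conflated inputs equally likely reappears in our decoy sets. Simon et al. [8] give optimal algorithms for padding file sizes, a finite, zero-tolerance relative of §VI-A.

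**Guessing probability.** On finite alphabets, optimal mechanisms solve a linear program, as in Shokri et al. [9]. He et al. [10] show that uniform noise is the best additive noise of a given variance as the tolerance vanishes. Pääkkönen [11] finds optimal additive integer noise against exact guessing, for uniform and binary priors under a moment budget. We optimize over all mechanisms, with a positive tolerance and general priors.

### C. Techniques

Theorem 1 uses Kellerer's duality theorem [12] and the idea of systematic sampling [13]. The greedy grouping behind Theorem 3 is in the spirit of fixed job scheduling with spread-time constraints [14]. The quantity $1/c_K$ in Theorem 2 is a fractional packing number of the kind studied in [15]. Localizing a problem in which the prior is almost flat is the standard method of high-resolution quantization [16].

## III. Problem Formulation

**Original data.** The data distribution is indexed by $\theta$ in a $\sigma$-compact set $\Omega\subseteq\mathbb R^q$. We write $d(\theta_1,\theta_2)$ for the Wasserstein-1 distance between the corresponding distributions, and assume it is a continuous metric on $\Omega$. The general results hold for any other continuous metric. The prior $\omega$ of $\Theta$ is any Borel probability measure.

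**Secret.** The secret is $g(\Theta)$, where $g:\Omega\to\mathbb R$ is Borel. Vector secrets appear in §IV-B.

**Data release mechanism.** A mechanism is a Markov kernel that maps $\Theta$ to $\Theta'\in\Omega$.

**Distortion metric.** The distortion is at most $\Delta>0$ if $d(\Theta,\Theta')\le\Delta$ always. It suffices that this hold almost surely, since one can release $\Theta$ on the exceptional event.

**Privacy metric.** The attacker knows the prior and the mechanism. For $\epsilon>0$,
$$
\Pi=\sup_{\hat g}\mathbb P\big(|\hat g(\Theta')-g(\Theta)|\le\epsilon\big)
=\mathbb E\,\sup_{a}\mathbb P\big(|g(\Theta)-a|\le\epsilon\mid\Theta'\big).
\tag{2}
$$
The second equality holds because nearly optimal guesses can be selected measurably, by the Jankov-von Neumann theorem [17, Thm. 18.1].

**Formulation.** Let $\Pi^*(\Delta)$ be the infimum of $\Pi$ over mechanisms with distortion at most $\Delta$. Let $\Delta^*(T)=\inf\{\Delta>0:\Pi^*(\Delta)\le T\}$.

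## IV. General Privacy-Distortion Tradeoffs

### A. The Exact Tradeoff

A finite set $S\subseteq\Omega$ is a *decoy set* if

1. some *center* $y\in\Omega$ has $d(\theta,y)\le\Delta$ for all $\theta\in S$, and
2. $|g(\theta_1)-g(\theta_2)|>2\epsilon$ for all distinct $\theta_1,\theta_2\in S$.

Thus one release can serve all of $S$, while one guess is correct for at most one member. A *weight* is a Borel function $\phi:\Omega\to[0,1]$ such that $\sum_{\theta\in S}\phi(\theta)\le1$ for every decoy set $S$.

**Theorem 1 (Exact privacy-distortion tradeoff).** *For every prior and secret, and all $\Delta,\epsilon>0$,*
$$
\Pi^*(\Delta)=\max_{\phi\ \mathrm{a\ weight}}\ \mathbb E\,\phi(\Theta).
$$

To recover (1), consider a decoy set of $j\ge2$ points in the support of $\omega$. Its extreme secrets differ by more than $2\epsilon(j-1)$ and by at most $\Delta/\gamma$. Hence $j\le k=\lceil\Delta/(2\gamma\epsilon)\rceil$, and $1/k$ times the indicator of the support is a weight.

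The set of weights does not depend on the prior. So $\Pi^*$ is convex in the prior and 1-Lipschitz in total variation.

*Proof.* We show that every weight bounds the attacker's success from below, and then extract a matching weight from a family of mechanisms.

*Lower bound.* Fix a weight $\phi$ and a mechanism with distortion at most $\Delta$. For almost every release $y$, the posterior $\rho$ is concentrated on $B=\{\theta:d(\theta,y)\le\Delta\}$. Take any $t>\sup_a\rho(|g-a|\le\epsilon)$. By (2), it suffices to prove $\int\phi\,d\rho\le t$.

Let $G$ be the quantile function of $g$ under $\rho$, and let $\psi(x)=\mathbb E_\rho[\phi\mid g=x]$. By disintegration, for almost every $s\in(0,1)$ there is $\theta_s\in B$ with $g(\theta_s)=G(s)$ and $\phi(\theta_s)\ge\psi(G(s))$.

If $s+t<1$, the interval $[G(s),G(s+t)]$ has probability at least $t$, so its length exceeds $2\epsilon$. Hence $\{\theta_{s+jt}:j\ge0,\ s+jt<1\}$ is a decoy set for almost every $s\in(0,t)$. Therefore
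$$
\int\phi\,d\rho=\int_0^1\psi(G(s))\,ds
=\int_0^t\sum_{j\ge0:\,s+jt<1}\psi(G(s+jt))\,ds\le t .
$$

*Upper bound.* Let $\chi_n(\theta_1,\dots,\theta_n)$ be the least number of groups into which the indices can be split so that the points of each group are distinct and form a decoy set.

A Borel set with $\sigma$-compact sections has a Borel projection and a Borel selector [17, Thm. 18.18]. Applying this to the set of pairs (tuple, center) shows that $\chi_n$ is Borel. It also shows that an optimal grouping and its centers can be chosen measurably.

Let $\pi$ be a law on $\Omega^n$ with all marginals $\omega$. Draw $(\Theta_1,\dots,\Theta_n)\sim\pi$ and an independent uniform index $I$. Put $\Theta=\Theta_I$, and let $\Theta'$ be the center of the group containing $I$. The conditional law of $\Theta'$ given $\Theta$ is a mechanism with distortion at most $\Delta$. For each tuple, an attacker is correct for at most one index per group. Thus
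$$
n\,\Pi^*(\Delta)\le\inf_\pi\int\chi_n\,d\pi .
$$

Kellerer's theorem [12, Thm. 2.14] states that, for a bounded Borel cost $c$, the infimum of $\int c\,d\pi$ equals the supremum of $\sum_i\int\phi_i\,d\omega$. The supremum is over integrable Borel $\phi_i:\Omega\to[-\infty,\infty)$ with $\sum_i\phi_i(\theta_i)\le c(\theta_1,\dots,\theta_n)$ everywhere.

For $c=\chi_n$, choose such functions within 1 of the supremum, and put $\varphi=\frac1n\sum_i\phi_i$. Since $\chi_n$ is symmetric, averaging over cyclic shifts gives
$$
\sum_{j=1}^n\varphi(\theta_j)\le\chi_n(\theta_1,\dots,\theta_n),
\qquad
\mathbb E\,\varphi(\Theta)\ge\Pi^*(\Delta)-\frac1n .
$$

Take $n=\ell!$. If $S$ is a nonempty decoy set with $|S|\le\ell$, a tuple listing $S$ exactly $n/|S|$ times has $\chi_n\le n/|S|$. Hence $\sum_S\varphi\le1$. Singletons and subsets of decoy sets are decoy sets. So $\varphi_\ell=\max\{\varphi,0\}$ takes values in $[0,1]$ and satisfies the same inequalities.

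By weak compactness in $L^2(\omega)$ and Mazur's lemma, there are convex combinations $\tilde\varphi_\ell$ of $\{\varphi_j:j\ge\ell\}$ that converge almost surely. Define $\phi=\liminf_\ell\tilde\varphi_\ell$ at every point. Then $\phi$ satisfies the constraints for decoy sets of all sizes, and bounded convergence gives $\mathbb E\,\phi(\Theta)\ge\Pi^*(\Delta)$. ∎

### B. The Small-Distortion Tradeoff

We now allow $g:\Omega\to\mathbb R^m$. A guess succeeds if $g(\Theta)-\hat g(\Theta')$ lies in a Borel *tolerance set* $K\subseteq\mathbb R^m$. This covers guessing all secrets, guessing at least one, and guessing within a norm ball. We write $\Pi_K^*(\Delta)$ for the optimum. Identity (2) extends to this setting.

**Assumption 1.**

- $\Omega$ is open, and $d$ induces its usual topology.
- For each $\theta$ there is a norm $\|\cdot\|_\theta$ such that $d(\theta_1,\theta_2)/\|\theta_1-\theta_2\|_\theta\to1$ as distinct $\theta_1,\theta_2$ tend to $\theta$.
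- The prior has compact support $\Omega_0\subset\Omega$, and a bounded density that is continuous almost everywhere on $\mathbb R^q$.
- $g$ is $C^1$, and $Dg$ has rank $m$ on $\Omega_0$.

The set $Z_\theta=\{Dg(\theta)h:\|h\|_\theta\le1\}$ describes how far one unit of distortion can move the secret. For compact $A\subset\mathbb R^m$, define
$$
c_K(A)=\inf_\nu\ \sup_{a\in\mathbb R^m}\nu(a+K),
$$
where $\nu$ ranges over probability measures on $A$.

**Theorem 2 (Small-distortion tradeoff).** *Under Assumption 1, for each $\eta\in(0,1)$ there is $\Delta_0>0$ such that, for all $\Delta\le\Delta_0$ and all $K$,*
$$
\mathbb E\,c_K\big((1+\eta)\Delta Z_\Theta\big)\ \le\ \Pi_K^*(\Delta)\ \le\ (1+\eta)\,\mathbb E\,c_K\big((1-\eta)\Delta Z_\Theta\big).
$$

The proof is in Appendix A. It allows the left expectation to be read as an outer integral and the right one as an inner integral. Note that $\Delta_0$ does not depend on $K$, so the tolerance may be arbitrarily small compared with $\Delta$.

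For a single secret, define the local analogue of $\gamma$ by
$$
\gamma(\theta)=\min_{h\ne0}\frac{\|h\|_\theta}{2\,|Dg(\theta)h|}.
$$

**Corollary 1 (Single secret).** *Let $m=1$ and $H(r)=\mathbb E\big[\lceil r/(2\gamma(\Theta))\rceil^{-1}\big]$. In the setting of Theorem 2, for all $\Delta\le\Delta_0$ and $\epsilon>0$,*
$$
H\big((1+\eta)\Delta/\epsilon\big)\le\Pi^*(\Delta)\le(1+\eta)\,H\big((1-\eta)\Delta/\epsilon\big).
\tag{3}
$$
*In particular, as $T\to0$ and $\epsilon/T\to0$,*
$$
\Delta^*(T)=(1+o(1))\,\frac{2\epsilon\,\mathbb E\,\gamma(\Theta)}{T}.
$$

All corollaries are proved in Appendix D. The correct constant is therefore an average, whereas (1) uses an infimum.

For example, take the standard deviation of a Poisson distribution whose mean $u$ is uniform on $[a,1]$. Then $d(u,u')=|u-u'|$ and $\gamma(u)=\sqrt u$. So $\gamma=\sqrt a$, while $\mathbb E\,\gamma(U)\ge2/3$. The ratio is unbounded as $a\to0$.

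## V. Data Release Mechanisms

The proof of Theorem 1 suggests hiding the parameter among a few equally likely decoys whose secrets are just over $2\epsilon$ apart. We give two concrete versions.

**Mechanism 1 (Comb, for a location parameter uniform on $[0,R)$).** Fix $k\ge2$ and a spacing $s>2\epsilon$ such that $ks$ divides $R$. Partition $[0,R)$ into the $k$-point bins
$$
\{iks+t+js:\ 0\le j<k\},\qquad 0\le i<R/(ks),\quad t\in[0,s),
$$
and release the midpoint of the bin.

The posterior is uniform on the bin, so $\Pi=1/k$ and $\Delta=(k-1)s/2$. For large $R$, this distortion can be taken arbitrarily close to $(k-1)\epsilon$. The interval bins used in [1] need $k\epsilon$ for the same privacy, which is twice as much when $k=2$.

**Mechanism 2 (Local noise, for Theorem 2).** Pass to local coordinates in which $g$ is affine. Subtract independent noise of norm slightly below $\Delta$, whose effect on the secret has a law nearly attaining $c_K$.

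For a single secret, this noise can be taken uniform on finitely many equally spaced points, in the direction attaining $\gamma(\theta)$. Appendix A gives the precise construction, which does not use the prior density.

## VI. Case Studies

Table I summarizes the settings in this section.

**Table I. Comparison with [1].**

| Setting | Guarantee in [1] | This paper |
|---|---|---|
| One parameter, any prior and secret | Bound (1); numerical search over quantizers | $\Pi^*$ within a factor 2 |
| Mean, any prior | Bound (1) | $\Delta^*$ within an additive $\epsilon$ |
| Mean, monotone prior density | Factor 2 for the uniform prior | Exact formula |
| Quantile or standard deviation, location-scale family | Asymptotic factor 3 for uniform priors | Asymptotic factor 1 for any prior density |

The first two case studies use the following structure.

**Assumption 2.** $\Omega=J\times\mathcal V$ for an interval $J$, and $\Theta=(U,V)$ has independent components. The secret depends only on $u$. Moreover, $d((u,v),(u',v'))\ge|u-u'|$, with equality when $v=v'$.

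Examples include:

- location families parameterized by their mean $u$ and an independent shape $v$;
- exponential, geometric, binomial and Poisson families with any secret, where $u$ is the mean and $\mathcal V$ is a point (these families are stochastically ordered, so $d=|u-u'|$);
- Gaussians with independent mean $v$ and secret standard deviation $\sigma$, where $u=\sqrt{2/\pi}\,\sigma$.

We write $\mu$ for the law of $U$.

### A. One Parameter, Arbitrary Prior

Define
$$
P(\Delta)=\sup\sum_i\mu(A_i).
$$
The supremum is over finite families of Borel sets $A_i\subseteq J$ such that $g$ varies by at most $2\epsilon$ on each set, and points in different sets are more than $2\Delta$ apart. Let $\Delta_P(T)=\inf\{\Delta>0:P(\Delta)\le T\}$.

**Theorem 3 (Arbitrary prior).** *Under Assumption 2:*

*(a) For every secret, $P(\Delta)\le\Pi^*(\Delta)\le2P(\Delta)$. Quantization into intervals of length $2\Delta$ has $\Pi\le2P(\Delta)$.*

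*(b) Suppose $g$ is monotone and $w=\sup\{|u-u'|:|g(u)-g(u')|\le2\epsilon\}$ is finite. Then $\Pi^*(\Delta+w/2)\le P(\Delta)$. In particular, for $g(u)=u$,*
$$
\Delta_P(T)\ \le\ \Delta^*(T)\ \le\ \Delta_P(T)+\epsilon ,
$$
*and the additive term cannot be replaced by $c\epsilon$ for any $c<1$.*

The proof is in Appendix B. The prior may be discrete, singular or unbounded.

### B. Secret = Mean

Let $k=\lceil\Delta/\epsilon\rceil$, $p=2\Delta+2\epsilon$, and $I_i=[ip,\ ip+2\epsilon)$ for $i\ge0$.

**Theorem 4 (Monotone prior density).** *Under Assumption 2, let $g(u)=u$, and let $U$ have a nonincreasing density $f$ on $[0,\infty)$. Then, for all $\Delta,\epsilon>0$,*
$$
\Pi^*(\Delta)=\sup_{n\ge0}\Big\{\sum_{i=0}^{n-1}\mu(I_i)+\frac1k\,\mu\big([np,\infty)\big)\Big\}.
$$

The proof is in Appendix C. Translation and reflection cover every density that is monotone on its supporting interval. The term $n=0$ is the bound (1), so the theorem also says exactly when (1) is tight for these priors.

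**Corollary 2 (Closed forms).** *If $f$ is also log-concave, then $\Pi^*(\Delta)=\max\{1/k,\ \mu(\bigcup_iI_i)\}$. For particular priors:*

- *Uniform on $[0,R]$, with $n=\lfloor R/p\rfloor$:*
$$
\Pi^*(\Delta)=\max\Big\{\frac1k,\ \frac{\min\{2\epsilon(n+1),\ R-2n\Delta\}}{R}\Big\}.
$$
- *Exponential with rate $\lambda$:*
$$
\Pi^*(\Delta)=\max\Big\{\frac1k,\ \frac{1-e^{-2\lambda\epsilon}}{1-e^{-2\lambda(\Delta+\epsilon)}}\Big\}.
$$
- *Gaussian with variance $\sigma^2$: $\Pi^*(\Delta)=1/k$ whenever $\sqrt{8/\pi}\,\epsilon/\sigma\le1/k-\epsilon/(\Delta+\epsilon)$.*

### C. Secret = Quantile or Standard Deviation

Consider a location-scale family $\theta_1+\theta_2X_0$, with $\theta_2>0$ and $X_0$ nondegenerate with finite variance. This includes the Gaussian, uniform and shifted exponential families. The monotone coupling gives $d(\theta,\theta+h)=\mathbb E|h_1+h_2X_0|$, which is a norm of $h$. Quantiles and the standard deviation are linear in $\theta$, so $\gamma(\theta)$ is a constant $\gamma$.

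**Corollary 3 (Location-scale families).** *For any prior with a density, and any fixed $T\in(0,1)$ with $1/T\notin\mathbb Z$,*
$$
\Delta^*(T)=(1+o(1))\big(\lceil1/T\rceil-1\big)\,2\gamma\epsilon\qquad\text{as }\epsilon\to0 .
$$

So for these families (1) has the right constant, even when location and scale are correlated.

### D. Several Secrets

**Corollary 4 (Volume law).** *Under Assumption 1, let $K=\epsilon K_0$ for a convex body $K_0\subset\mathbb R^m$. As $\Delta\to0$ and $\epsilon/\Delta\to0$,*
$$
\Pi_K^*(\Delta)=(1+o(1))\Big(\frac{\epsilon}{\Delta}\Big)^m\,\mathbb E\,\frac{\operatorname{vol}K_0}{\operatorname{vol}Z_\Theta}.
$$

## VII. Discussion and Future Work

**Explicit formulas.** Theorem 1 is exact but variational. We do not have a closed form for general non-monotone priors, and Theorem 2 gives no convergence rate.

**Explicit mechanisms.** For general priors, the optimum is approached through couplings that we do not construct. An efficient sampler for the optimum in Theorem 4 would be useful.

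**Composition.** All results concern one release. The tradeoff under repeated releases, raised in [1], is not addressed here.

## Appendix A. Proof of Theorem 2

Fix $\beta>1$ with $\beta^2\le1+\eta$, so that $\beta^{-2}\ge1-\eta$. We use throughout that $c_K(A)$ does not increase when $A$ grows.

**1) Charts.** Given $\theta_0\in\Omega_0$, let $L=Dg(\theta_0)$ and let $L^+$ be a right inverse. Put
$$
\psi(\theta)=\theta+L^+\big(g(\theta)-g(\theta_0)-L(\theta-\theta_0)\big).
$$
Then $D\psi(\theta_0)$ is the identity, and $g=L\psi+b$ for a constant $b$. On a small open neighborhood $O$ of $\theta_0$, the map $\psi$ is a $C^1$ diffeomorphism and
$$
\beta^{-1}\|\psi(\theta_1)-\psi(\theta_2)\|_{\theta_0}\le d(\theta_1,\theta_2)\le\beta\,\|\psi(\theta_1)-\psi(\theta_2)\|_{\theta_0}.
\tag{4}
$$
Taking $\theta_1=\theta+sh$, $\theta_2=\theta$ and $s\to0$ shows that $\|h\|_\theta$ and $\|D\psi(\theta)h\|_{\theta_0}$ agree within a factor $\beta$. Since $Dg=L\,D\psi$,
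$$
\beta^{-1}Z_{\theta_0}\subseteq Z_\theta\subseteq\beta Z_{\theta_0}\qquad(\theta\in O).
\tag{5}
$$

Cover $\Omega_0$ by finitely many such charts, with data $O_j,\psi_j,L_j,b_j,\|\cdot\|_j,Z_j$. Choose continuous $\alpha_j\ge0$, compactly supported in $O_j$, that sum to 1 on $\Omega_0$. By compactness, the following hold for all small $\Delta$ and every $\theta\in\operatorname{supp}\alpha_j$:

- the closed $d$-ball of radius $2\Delta$ about $\theta$ lies in $O_j$;
- the closed $\|\cdot\|_j$-ball of radius $\Delta$ about $\psi_j(\theta)$ lies in $\psi_j(O_j)$.

**2) Lower bound.** Suppose $\Theta\in\operatorname{supp}\alpha_j$. Then the $d$-ball of radius $\Delta$ about $\Theta'$ lies in $O_j$. By (4), the posterior of the secret is almost surely concentrated on $g(\Theta')+\beta\Delta Z_j$. By (5), the best posterior success probability is at least
$$
c_K(\beta\Delta Z_j)\ge c_K(\beta^2\Delta Z_\Theta).
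$$
Taking expectations proves the left inequality.

**3) Upper bound.** Fix $\zeta>0$. Choose a law $\nu_j$ on $\beta^{-1}\Delta Z_j$ with
$$
\sup_a\nu_j(a+K)\le c_j+\zeta,\qquad c_j=c_K(\beta^{-1}\Delta Z_j).
$$
Using a Borel section of $L_j$, take noise $W_j$, independent of $\Theta$, with $\|W_j\|_j\le\Delta/\beta$ and $L_jW_j\sim\nu_j$.

The mechanism picks $j$ with probability $\alpha_j(\Theta)$, sets $Y=\psi_j(\Theta)-W_j$, and releases $\psi_j^{-1}(Y)$. By (4), its distortion is at most $\Delta$.

Let $f_j$ be the density of the image of $\alpha_j\,d\omega$ under $\psi_j$. It is bounded, compactly supported and continuous almost everywhere. Put $f_j^\Delta(y)=\sup_{\|h\|_j<\Delta}f_j(y+h)$. By dominated convergence, $\int f_j^\Delta\to\mathbb E\,\alpha_j(\Theta)$ as $\Delta\to0$.

Indices with $\mathbb E\,\alpha_j(\Theta)=0$ are almost never chosen, so we ignore them. For the others, $\int f_j^\Delta\le\beta\,\mathbb E\,\alpha_j(\Theta)$ once $\Delta$ is below a threshold independent of $K$.

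Give the attacker both $j$ and $Y$. The probability that chart $j$ is used and the guess succeeds is
$$
\int\mathbb E\Big[f_j(y+W_j)\,\mathbf 1\{L_jW_j\in\hat g(j,y)-L_jy-b_j+K\}\Big]dy\ \le\ (c_j+\zeta)\int f_j^\Delta .
$$
By (5), $c_j\le c_K(\beta^{-2}\Delta Z_\theta)$ for $\theta\in\operatorname{supp}\alpha_j$. Summing over $j$ and letting $\zeta\to0$ gives
$$
\Pi_K^*(\Delta)\le\beta\,\mathbb E\sum_j\alpha_j(\Theta)\,c_j\le\beta\,\mathbb E\,c_K(\beta^{-2}\Delta Z_\Theta).\qquad∎
$$

## Appendix B. Proof of Theorem 3

**1) Reduction to one dimension.** Consider the problem on $J$ with distance $|u-u'|$. A decoy set in $\Omega$ projects injectively onto a decoy set in $J$, so every weight on $J$ gives a weight on $\Omega$. Conversely, a mechanism for $U$ extends to $\Theta$ by releasing $V$ unchanged, and independence leaves $\Pi$ unchanged. By Theorem 1, the two problems have the same $\Pi^*$.

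In $J$, a decoy set is a finite set of diameter at most $2\Delta$ whose secrets are pairwise more than $2\epsilon$ apart.

**2) Part (a).** For a family $(A_i)$ as in the definition of $P$, a decoy set contains at most one point of $\bigcup_iA_i$. The indicator of this union is therefore a weight, so $P\le\Pi^*$.

Next, use the bins $J\cap[2j\Delta,2(j+1)\Delta)$ and release midpoints. Let $A_j$ be the part of bin $j$ on which a given deterministic attacker succeeds. Any finitely many $A_j$ with even $j$ form a family allowed in the definition of $P(\Delta)$, and the same holds for odd $j$. Hence $\Pi\le2P(\Delta)$.

**3) Greedy grouping.** For (b), assume without loss of generality that $g$ is nondecreasing. Put $D=2\Delta+w$ and
$$
A(t)=\{u\in J:\ u\le t,\ g(u)\ge g(t)-2\epsilon\}.
$$
This is an interval contained in $[t-w,t]$.

Process any finite list of points of $J$ in increasing order. Add the current point $u$ to an existing group whose first point is at least $u-D$ and whose last point is outside $A(u)$. If there is no such group, start a new one. Every group is a decoy set for distortion $D/2$.

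Let $G_1$ be the last group started, with first point $t_1$. Recursively, let $G_{i+1}$ be the last group started among those with first point below $t_i-D$, and call its first point $t_{i+1}$.

Every group has its first point in some $[t_i-D,t_i]$, and was then started no later than $G_i$. Such a group either is $G_i$ or could not accept $t_i$. In both cases it contains a point of $A(t_i)$. So the number of groups is at most the number of list entries in $\bigcup_iA(t_i)$.

Points in different sets $A(t_i)$ are more than $D-w=2\Delta$ apart. Hence $\sum_i\mu(A(t_i))\le P(\Delta)$.

**4) From lists to priors.** Let $\phi$ be a weight for distortion $D/2$. Draw $U_1,\dots,U_n$ independently from $\mu$, with empirical law $\mu_n$, and group the samples lying in $[-M,M]$. There are at most $1+2M/D$ points $t_i$, and $\phi$ sums to at most 1 on each group. Therefore
$$
\frac1n\sum_{j=1}^n\phi(U_j)\,\mathbf 1\{|U_j|\le M\}\le P(\Delta)+\Big(1+\frac{2M}{D}\Big)\sup_{\text{intervals }I}|\mu_n(I)-\mu(I)| .
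$$
Let $n\to\infty$, using the law of large numbers and the Glivenko-Cantelli theorem, and then let $M\to\infty$. This gives $\int\phi\,d\mu\le P(\Delta)$. Theorem 1 now yields $\Pi^*(\Delta+w/2)\le P(\Delta)$. For $g(u)=u$ we have $w\le2\epsilon$, which gives the bounds on $\Delta^*$.

**5) Sharpness.** Let $\mu$ be uniform on $J=[0,R]$, and let $\Delta=(1+\eta)\epsilon$ with $\eta>0$. The convex hulls of the sets $A_i$ have length at most $2\epsilon$ and are separated by gaps of at least $2\Delta$. So $P(\Delta)\le(1+2\Delta/R)/(2+\eta)$.

For $T\in(1/(2+\eta),1/2)$ and large $R$, it follows that $\Delta_P(T)\le(1+\eta)\epsilon$. On the other hand, (1) gives $\Delta^*(T)\ge2\epsilon$. Since $\eta$ is arbitrary, the additive term is sharp. ∎

## Appendix C. Proof of Theorem 4

We use the reduction of Appendix B and rescale so that $2\epsilon=1$. A decoy set is then a finite set with gaps greater than 1 and diameter at most $p-1$. It has at most $k$ points, and $0<p-k\le1$. Put $B_i=[ip,(i+1)p)$.

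**1) Lower bound.** Let $\phi_n$ equal 1 on $I_0,\dots,I_{n-1}$, equal $1/k$ on $[np,\infty)$, and vanish elsewhere. Points in different pieces are more than $p-1$ apart, so a decoy set meets at most one piece. It also has at most one point in any $I_i$. Thus $\phi_n$ is a weight, which proves the lower bound. If $k=1$, that bound is 1 and we are done.

Now let $k\ge2$. Fix a weight $\phi$ and extend it by zero to a weight on $\mathbb R$. We will show that its cumulative integral is dominated by that of a mixture of the $\phi_n$ and their limit.

**2) Averaging on a circle.** On $[0,p)$, define $\bar\phi(x)=\max\{\phi(x),\phi(x+p)\}$ for $x<1$, and $\bar\phi(x)=\phi(x)$ otherwise.

**Lemma 1.** *If $h\ge0$ is bounded and nonincreasing on $[0,p)$, and $\int_0^1h\le\frac1k\int_0^ph$, then $\int_0^p(\bar\phi-1/k)\,h\le0$.*

*Proof.* View $[0,p)$ as a circle. Let $S$ be a set of $k$ points whose $k$ circular gaps all exceed 1. Then $S$ is a decoy set, and it has at most one point $x$ in $[0,1)$. Replacing that point by $x+p$ gives another decoy set. Hence $\sum_S\bar\phi\le1$.

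Since $p>k$, adding a small positive constant to $h$ makes the hypothesis strict. By taking a limit, it suffices to treat the strict case.

Let $M=\int_0^ph$, and let $G:(0,M)\to[0,p)$ be the quantile function of $h\,dx$. For $s\in(0,M/k)$, the points $G(s+jM/k)$, $0\le j<k$, cut the circle into arcs of mass $M/k$. Because $h$ is nonincreasing, any set of length at most 1 has mass at most $\int_0^1h<M/k$. So every arc is longer than 1, and
$$
\int_0^p\bar\phi\,h=\int_0^{M/k}\sum_{j=0}^{k-1}\bar\phi\big(G(s+jM/k)\big)\,ds\le\frac Mk.\qquad∎
$$

**3) One block.** For $x\in[0,p]$, put
$$
\tau(x)=\min\{x,1\}-\frac xk,\qquad \bar F(x)=\int_0^x\Big(\bar\phi-\frac1k\Big).
$$
The function $\tau$ is positive on $(0,k)$ and nonpositive on $[k,p]$.

**Lemma 2.** *There is $a\in[0,1]$ such that $\bar F\le a\tau$ on $[0,p]$.*

*Proof.* Let $a=\max\{0,\ \sup_{0<x<k}\bar F(x)/\tau(x)\}$. The inequality holds on $[0,k)$ by definition.

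For $y\in[k,p]$, Lemma 1 with $h=\mathbf 1_{[0,y)}$ gives $\bar F(y)\le0$. In particular $\int_0^k\bar\phi\le1$. Together with $0\le\bar\phi\le1$, this gives $\bar F\le\tau$ on $[0,k]$, so $a\le1$.

For $0<x<k\le y\le p$, the function $h=-\tau(y)\mathbf 1_{[0,x)}+\tau(x)\mathbf 1_{[0,y)}$ satisfies the hypothesis of Lemma 1 with equality. Hence $\bar F(y)\le\tau(y)\,\bar F(x)/\tau(x)$. If $a>0$, let the ratio tend to $a$ to get $\bar F(y)\le a\tau(y)$. If $a=0$, use $\bar F(y)\le0$. ∎

**4) All blocks.** Let $F(z)=\int_0^z(\phi-1/k)$. Translates of $\phi$ are weights, so Lemma 2 applies to each of them. Write $a_i$ for the constant belonging to $\phi(ip+\cdot)$. We obtain
$$
F(ip+x)-F(ip)\le a_i\,\tau(x)\qquad(0\le x\le p),\tag{6}
$$
$$
F(z+k)-F(z)\le0\qquad(z\ge0),\tag{7}
$$
$$
F((i+1)p+x)-F(ip+x)\le a_i\,\tau(p)\qquad(0\le x\le1).\tag{8}
$$
Inequalities (6) and (7) use $\phi\le\bar\phi$, and (7) also uses $\tau(k)=0$. For (8), shift the part $[(i+1)p,(i+1)p+x)$ of the integral back by $p$ and use the maximum in the definition of $\bar\phi$.

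Let $b_i=\min_{j\le i}a_j$. We claim that
$$
F(np+x)\le\tau(p)\sum_{i<n}b_i+b_n\,\tau(x)\qquad(n\ge0,\ 0\le x\le p).
\tag{9}
$$

We argue by induction on $n$. Summing (6) gives (9) with $a_i$ in place of $b_i$. Since $\tau(p)<0$ and $b_i\le a_i$, this proves (9) whenever $b_n=a_n$ or $x\ge k$. In particular, it covers $n=0$.

In the remaining cases, $n\ge1$, $b_n=b_{n-1}$ and $x<k$.

- If $x<1$, then (8) gives $F(np+x)\le F((n-1)p+x)+b_{n-1}\tau(p)$. The induction hypothesis yields (9).
- If $1\le x<k$, put $x'=x+p-k\in[1,p]$. Then (7) gives $F(np+x)\le F((n-1)p+x')$. Since $\tau(x')=\tau(x)+\tau(p)$, the induction hypothesis again yields (9).

**5) Integrating against the prior.** The right side of (9) is the integral of $\sum_ib_i(\mathbf 1_{I_i}-\mathbf 1_{B_i}/k)$ over $[0,np+x]$. For $s>0$, each nonempty level set $\{f>s\}$ is a bounded interval starting at 0. Integrating (9) over $s$ gives
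$$
\int\phi\,d\mu-\frac1k\le\sum_{i\ge0}b_ie_i,\qquad e_i=\mu(I_i)-\frac{\mu(B_i)}{k}.
$$
The series $\sum e_i$ converges absolutely, and $1\ge b_0\ge b_1\ge\dots\ge0$. Hence
$$
\sum_ib_ie_i=\int_0^1\sum_{i:\,b_i>s}e_i\,ds\le\sup_{n\ge0}\sum_{i<n}e_i .
$$
Finally, $1/k+\sum_{i<n}e_i=\sum_{i<n}\mu(I_i)+\mu([np,\infty))/k$. Since $\phi$ was an arbitrary weight, Theorem 1 completes the proof. ∎

## Appendix D. Proofs of the Corollaries

### A. Proof of Corollary 1

Let $K=[-\epsilon,\epsilon]$, $s>0$ and $k=\lceil s/\epsilon\rceil$. The interval $[-s,s]$ is covered by $k$ translates of $K$, and it contains $k$ points pairwise more than $2\epsilon$ apart. So $c_K([-s,s])=1/k$. Since $Z_\theta$ is the centered interval of radius $1/(2\gamma(\theta))$, Theorem 2 gives (3).

By (5), $\gamma(\theta)$ is bounded above and away from zero on $\Omega_0$. Hence $rH(r)\to2\,\mathbb E\,\gamma(\Theta)$ as $r\to\infty$. For fixed $\kappa>0$ and $\Delta=2\kappa\epsilon\,\mathbb E\,\gamma(\Theta)/T$, inequality (3) gives $\Pi^*(\Delta)/T\to1/\kappa$. The claim follows because $\Pi^*$ is monotone. ∎

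### B. Proof of Corollary 2

Use $B_i$ and $e_i$ from Appendix C, in the original units. Log-concavity gives $f(x+p)f(y)\ge f(x)f(y+p)$ for $x\in I_i$ and $y\in B_i\setminus I_i$. Integrating shows that $\mu(I_i)/\mu(B_i)$ is nondecreasing for as long as $\mu(B_i)>0$.

So $e_i$ changes sign at most once, from negative to positive. The supremum of its partial sums is therefore $\max\{0,\sum_ie_i\}$. This proves the first claim, and the uniform and exponential formulas follow by computing $\mu(\bigcup_iI_i)$.

For a half-normal law, monotonicity gives $\mu(I_i)\le(2\epsilon/p)\,\mu(B_{i-1})$ for $i\ge1$. Thus
$$
\mu\Big(\bigcup_iI_i\Big)\le\sqrt{8/\pi}\,\frac{\epsilon}{\sigma}+\frac{\epsilon}{\Delta+\epsilon}\le\frac1k .
$$
A Gaussian is a mixture of two half-normal laws, so convexity in the prior gives $\Pi^*\le1/k$. The constant weight $1/k$ gives equality. ∎

### C. Proof of Corollary 3

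Let $k=\lceil1/T\rceil$, so that $1/k<T<1/(k-1)$. Fix a small $\eta>0$. Approximate the prior within total variation $\eta$ by one with a continuous density compactly supported in $\Omega$. By Theorem 1, this changes $\Pi^*$ by at most $\eta$.

For all small $\epsilon$, inequality (3) then gives
$$
\Pi^*\Big(\frac{(k-1)2\gamma\epsilon}{1+\eta}\Big)\ge\frac1{k-1}-\eta>T,
\qquad
\Pi^*\Big(\frac{(k-1)2\gamma\epsilon}{1-2\eta}\Big)\le\frac{1+\eta}{k}+\eta<T .
$$
So $\Delta^*(T)$ lies between these two arguments. Let $\eta\to0$. ∎

### D. Proof of Corollary 4

Let $A$ be a convex body. For any law $\nu$ on $A$, we have $\int\nu(a+K)\,da=\operatorname{vol}K$, and the integrand vanishes outside $A-K$. This identity and the choice of uniform $\nu$ give
$$
\frac{\operatorname{vol}K}{\operatorname{vol}(A-K)}\le c_K(A)\le\frac{\operatorname{vol}K}{\operatorname{vol}A}.
$$
By (5), the convex sets $Z_\theta$, $\theta\in\Omega_0$, contain a common ball about the origin. Hence $sZ_\theta-\epsilon K_0\subseteq(s+C\epsilon)Z_\theta$ for all $s>0$, with a constant $C$ independent of $\theta$. Substitute $A=(1\pm\eta)\Delta Z_\theta$ in Theorem 2, take the stated limit, and let $\eta\to0$. ∎
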